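# CONCAVE ENVELOPES OF SUPERMODULAR MULTILINEAR FUNCTIONS OF BOUNDED DEGREE NEED NOT HAVE COMPACT LINEAR REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concave envelope of a supermodular multilinear function over the unit hypercube is given by a closed formula that only requires sorting the variables. Up to degree three, it is also representable by a linear program of polynomial size. We show that this property fails at some fixed degree. There are an absolute constant $d$ and an infinite family of supermodular multilinear functions of degree at most $d$ in $n$ variables, constructible in polynomial time, for which every linear representation of the envelope has $2^{\Omega(n^{2/11})}$ inequalities, whatever auxiliary variables are used. For every fixed $C$, with the degree now depending on $C$, the same holds for relaxations within a factor $C$ of the envelope. On these functions the Reformulation-Linearization Technique (RLT) needs a level linear in $n$. The constant $d$ is not computed, and the case of degree four remains open.

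*Keywords.* Concave envelopes, multilinear functions, supermodularity, extended formulations, Reformulation-Linearization Technique.

## 1. Introduction

Envelopes of multilinear functions are used in global optimization mainly to build linear programming relaxations. Consider

$$\phi(x)=\sum_{J\subseteq N}\alpha_J\prod_{j\in J}x_j,\qquad x\in H=[0,1]^n,\quad N=\{1,\dots,n\},\tag{1}$$

and denote its concave envelope over $H$ by $\hat\phi$. Sherali (1997) derived from the RLT of Sherali and Adams (1990) a linear representation of the envelopes of (1) that has exponential size. He reduced it to closed formulae for the elementary symmetric functions $\phi^m$, and proposed treating other functions by splitting them into manageable pieces.

His formula for the concave envelope of $\phi^m$ is an instance of a more general one. Identify binary vectors with their supports, and call $\phi$ *supermodular* if

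$$\Delta_{ij}\phi(x)\equiv\phi(x\cup\{i,j\})-\phi(x\cup\{i\})-\phi(x\cup\{j\})+\phi(x)\ge0$$

for all binary $x$ and distinct $i,j\notin x$. For such a function, if $x_{j(1)}\ge\dots\ge x_{j(n)}$ and $I_i=\{j(1),\dots,j(i)\}$, then

$$\hat\phi(x)=\phi(0)+\sum_{i=1}^n\big[\phi(I_i)-\phi(I_{i-1})\big]x_{j(i)}\tag{2}$$

(Lovász, 1983; see also Tawarmalani, Richard and Xiong, 2013). Formula (2) can have $n!$ affine pieces. We ask whether it can always be replaced by a small linear system in a higher dimensional space when the degree of $\phi$ is bounded.

Several results point toward a positive answer. A system of polynomial size exists if the nonlinear terms have nonnegative coefficients (Crama, 1993), if the degree is at most three (Billionnet and Minoux, 1985), or if $\phi$ is symmetric (Xu, Adams and Gupte, 2021). Since (2) is additive in $\phi$, one also exists for sums of supermodular functions of boundedly many variables each. This includes the four-variable functions of Živný, Cohen and Jeavons (2009) that cannot be represented by cuts.

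The known negative results concern other classes. Rothvoß (2013) showed by counting that some matroid polytopes, and hence some supermodular envelopes, need exponential size. That argument needs far more functions than a bounded degree provides. Lower bounds are also known for matching (Rothvoß, 2017) and for many NP-hard problems (Fiorini et al., 2015; Chan et al., 2016; Lee, Raghavendra and Steurer, 2015; Kothari, Meka and Raghavendra, 2017). The recent preprint arXiv:2612.35578 reaches a linear exponent for problems such as knapsack. The standard encodings of these problems are not supermodular.

We answer the question in the negative. For each $C\ge1$, we construct nonnegative supermodular functions, of degree bounded in terms of $C$, for which any linear relaxation within a factor $C$ of $\hat\phi$ has $2^{\Omega(n^{2/11})}$ inequalities (Theorem 4). Thus a polynomial of fixed degree can have the explicit envelope (2) and yet admit no compact linearization of any kind. Changing signs gives the corresponding statement for convex envelopes of submodular functions.

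Section 2 collects definitions and known results. Section 3 constructs the functions. Section 4 proves an approximation theorem for nonnegative functions of binary variables, and Section 5 combines the two to obtain the lower bounds. Section 6 lists the cases left open.

## 2. Preliminary results on linear relaxations and parity systems

**Definition 1.** Let $\phi\ge0$ on $H$ and let $C\ge1$. A *linear $C$-relaxation* of $\phi$ is a system of linear equations and inequalities in $(x,z)$ and any auxiliary variables, whose projection $Z$ onto $(x,z)$ satisfies

$$\{(x,\phi(x)):x\text{ binary}\}\subseteq Z\subseteq\{(x,z):x\in H,\ z\le C\hat\phi(x)\}.$$

Its *size* is its number of inequalities.

Every linear representation of the hypograph of $\hat\phi$, or of the convex hull of the graph of $\phi$, is a linear $1$-relaxation.

**Example 1** (Billionnet and Minoux, 1985). Let $\phi$ be a supermodular cubic. Rewrite each negative cubic term as a positive multiple of $(1-x_i)(1-x_j)(1-x_l)$ plus terms of lower degree. The remaining coefficient of $x_ix_j$ is $\min_x\Delta_{ij}\phi(x)\ge0$. By (2), $\hat\phi$ is then an affine function plus a nonnegative combination of minima of at most three affine functions. This gives a representation of size $O(n^3)$.

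Our lower bound starts from the following standard fact.

**Lemma 1** (Yannakakis, 1991). *Let $Z\neq\emptyset$ be the projection of a linear system with $p$ inequalities. Take points of $Z$ indexed by $\xi$ and valid linear inequalities for $Z$ indexed by $\kappa$. Then the slack of inequality $\kappa$ at point $\xi$ has the form $\sum_{l=0}^pA_l(\xi)B_l(\kappa)$ with $A_l,B_l\ge0$.*

*Proof.* Lift each point to a solution of the system. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant $1$ and the $p$ slacks of the system. □

All norms below refer to uniform probability measures. A function on $\{\pm1\}^m$ is identified with its multilinear expansion $f(\xi)=\sum_Jf[J]\xi^J$, where $\xi^J=\prod_{j\in J}\xi_j$. Put

$$U_wf=\sum_Jw^{|J|}f[J]\xi^J.$$

For $0\le w\le1$, this operator averages $f$ over independent sign changes, each of probability $(1-w)/2$. Bonami's hypercontractive inequality (see O'Donnell, 2014, Chapter 9) states that

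$$\sum_Js^{-|J|}f[J]^2\le\|f\|_{1+1/s}^2\qquad\text{for }s\ge1.\tag{3}$$

We also need systems of parity equations that are far from solvable, but cannot be refuted by squares of low degree.

**Theorem 1** (Hopkins and Lin, 2022). *There are constants $D\ge1$ and $0<\mu<1$ and an infinite family of systems*

$$\zeta^{J_c}=b_c\quad(c=1,\dots,k),\qquad\zeta\in\{\pm1\}^v,\tag{4}$$

*constructible in deterministic polynomial time, with the following properties.*

(a) *$1\le|J_c|\le D$ for all $c$, and each unknown occurs in at most $D$ equations.*

(b) *Every $\zeta$ violates at least $\mu v$ equations.*

(c) *There is a linear functional $\tilde E$ on the functions of $\zeta$ such that $\tilde E1=1$, $\tilde E\zeta^{J_c}=b_c$ for all $c$, $|\tilde E\zeta^J|\le1$ for all $J$, and $\tilde Eg^2\ge0$ whenever $\deg g\le\mu v$.*

This combines their Theorems 1.3 and 2.1, with two adjustments of form. First, their functional is defined up to degree $2\lfloor\mu v\rfloor$. There the Cauchy–Schwarz inequality gives $|\tilde E\zeta^J|\le1$, and we set all higher moments to zero. Second, they state (b) as a constant fraction of $k$. An unsolvable system satisfying (c) involves more than $\mu v$ unknowns, so $k=\Theta(v)$, and (b) follows on decreasing $\mu$.

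## 3. Construction of supermodular multilinear functions of bounded degree

Fix a system (4) with $v$ sufficiently large. The words "constant" and "bounded" will mean independent of $v$. We define two families of binary vectors, $S(\xi)$ and $T(\kappa)$. We then construct a supermodular function that is at least $1$ at every $S(\xi)$ and is small on all subsets of every $T(\kappa)$.

Set

$$\eta=\frac{\mu}{20D\cdot16^D}.$$

On the $v$ unknowns, take a graph of bounded degree in which any two vertex sets of size at least $\eta v/2$ are joined by an edge. The explicit expanders of Alon (2021) have this property by the expander mixing lemma. Say that $u$ *watches* equation $c$ if $J_c$ contains a neighbor of $u$. Then

$$\text{any set of at least }\eta v/2\text{ unknowns watches all but at most }D\eta v\text{ equations.}\tag{5}$$

Let $N_u$ be the union of the sets $J_c$ watched by $u$. These sets have bounded size, and each unknown lies in boundedly many of them.

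Choose a constant integer $\ell\ge4$ with $\ell\ge|N_u|$ for all $u$, and let $\mathbb F$ be the field with $2^\ell$ elements. For $y\in\{\pm1\}^v$, let $[y]_u\in\mathbb F$ be the element whose first $|N_u|$ bits record $y$ on $N_u$ and whose other bits are zero.

A *label* is a triple

$$(a,\nu,r)\in\Omega=\{\pm1\}\times\{\pm1\}^3\times\mathbb F^3.$$

We call $a$ its *sign*, $(a,\nu)$ its *index*, and $r$ its *tag*. Fix an injection $\iota$ of the sixteen indices into $\mathbb F$.

For each unknown $u$, introduce a *cell* of variables $x_{u,\omega}$, $\omega\in\Omega$. For each equation $c$, introduce two variables $x_{c,1}$ and $x_{c,-1}$. Thus $n=|\Omega|v+2k=\Theta(v)$.

For $\xi\in\Omega^v$, with $\xi_u=(a_u,\nu_u,r_u)$, define

$$S(\xi)=\{(u,\xi_u):u\le v\}\cup\{(c,a^{J_c}):c\le k\}.$$

A *key* $\kappa$ consists of a vector $y\in\{\pm1\}^v$ together with $\sigma_u,\sigma'_u\in\mathbb F$ and $\tau_u\in\mathbb F^3$ for every $u$. It assigns to each index in cell $u$ the tag

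$$r_u^\kappa(a,\nu)=\tau_u+\iota(a,\nu)\big(\sigma_u,\ \sigma'_u,\ \sigma_u\sigma'_u+[y]_u\big).\tag{6}$$

Let $T(\kappa)$ consist of the sixteen labels $(a,\nu,r_u^\kappa(a,\nu))$ in each cell $u$, and of the element $(c,b_cy^{J_c})$ for each equation $c$.

A single tag (6) is uniformly distributed when $\tau_u$ is, whereas two tags disclose $y$ on $N_u$. This device comes from secret sharing (Shamir, 1979). Specifically, given two labels of cell $u$ with distinct indices, put

$$(s_1,s_2,s_3)=\frac{r-r'}{\iota(a,\nu)-\iota(a',\nu')}.$$

The *reading* of this pair is the assignment on $N_u$ recorded in the first $|N_u|$ bits of $s_3-s_1s_2$.

A *conflict* is a set of variables of one of the following kinds:

1. two labels of one cell with the same index;
2. a pair in cell $u$ and a pair in another cell $u'$ whose readings disagree somewhere on $N_u\cap N_{u'}$;
3. a pair in cell $u$ with reading $y$, together with $(c,-b_cy^{J_c})$ for an equation $c$ watched by $u$.

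No $S(\xi)$ and no $T(\kappa)$ contains a conflict. Each variable belongs to boundedly many conflicts.

For binary $x$, call a cell *crowded* if $x$ contains at least two of its labels. Define

$$P(x)=-\frac kv+\frac1v\sum_{c=1}^k\ \sum_{(\xi_u)\in\Omega^{J_c}}x_{c,a^{J_c}}\prod_{u\in J_c}x_{u,\xi_u},\tag{7}$$

$$B(x)=\frac{\#\{\text{crowded cells}\}}v,\qquad V(x)=\frac{\#\{\text{conflicts contained in }x\}}v.$$

All three functions vanish at every $S(\xi)$. Finally, put

$$\eta'=\min\Big\{\frac\eta4,\ \frac{\mu}{8D|\Omega|^D}\Big\}.$$

**Lemma 2.** *Let $x$ be binary with $B(x)\le4\eta$. Suppose that either* (i) *$x\subseteq T(\kappa)$ for some key, or* (ii) *$B(x)\ge\eta$ and $V(x)\le\eta'$. Then $P(x)\le-\mu/2$.*

*Proof.* Call a cell *spoiled* if it meets a conflict contained in $x$. In both cases there are at most $2\eta'v$ spoiled cells. Every other cell contains at most sixteen labels of $x$, and these have distinct indices.

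We first find $y\in\{\pm1\}^v$ such that

$$(c,-b_cy^{J_c})\notin x\tag{8}$$

for all but at most $D\eta v$ equations. In case (i), take $y$ from the key. In case (ii), at least $\eta v/2$ cells are crowded and unspoiled. Choose a pair of labels of $x$ in each of them. Their readings agree, since there is no conflict of the second kind, and so they extend to a common $y$. Since there is no conflict of the third kind, (8) holds for every equation watched by these cells. The claim follows from (5).

Now consider the contribution of equation $c$ to the double sum in (7). At most $2D\eta'v$ equations involve a spoiled cell, and each contributes at most $|\Omega|^D$. Among the rest, at most $5D\eta v$ involve a crowded cell or fail (8), and each contributes at most $16^D$.

If cell $u$ contains exactly one label of $x$, let $a_u$ be its sign, and otherwise let $a_u=1$. Each remaining equation contributes $0$ or $1$, and it contributes $1$ only if $a^{J_c}=b_cy^{J_c}$. This means that $\zeta=(a_uy_u)_u$ satisfies the equation. By Theorem 1(b),

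$$P(x)\le-\mu+2D|\Omega|^D\eta'+5D\cdot16^D\eta\le-\mu/2.\qquad\square$$

By Lemma 2, a function that is positive only when $P>-\mu/4$ can be switched off as $B$ passes from $2\eta$ to $3\eta$. The switch can destroy supermodularity only at points containing many conflicts, and there a multiple of $V$ can repair it. Smoothing a function and restoring the signs of its second differences by a quadratic is a familiar device (see Vondrák, 2013). Here the factor $V$ makes the large part of the correction vanish on subsets of $T(\kappa)$.

**Theorem 2.** *For every $C\ge1$ there are constants $d$ and $\Lambda$ such that, for each sufficiently large system* (4), *one can construct in polynomial time a nonnegative supermodular multilinear function $\phi$ of degree at most $d$ with the following properties.*

(a) *The value $\phi(S(\xi))=\phi_0$ is independent of $\xi$, and $\phi_0\ge1$.*

(b) *For every key $\kappa$ and every $x\in H$,*

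$$\hat\phi(x)\le L_\kappa(x)\equiv\frac1{4C}+\frac\Lambda v\sum_{j\notin T(\kappa)}x_j.\tag{9}$$

*A positive multiple of $\phi$ has integer coefficients of magnitude $n^{O(1)}$.*

*Proof.* Call two variables *adjacent* if they lie in one cell, or if for some $c$ both lie among $x_{c,\pm1}$ and the cells of $J_c$. Each variable is adjacent to boundedly many others. Put

$$W_{ij}=\begin{cases}v^{-2}+v^{-1}&\text{if }i,j\text{ are adjacent},\\ v^{-2}&\text{otherwise},\end{cases}\qquad Q(x)=\sum_{i<j}W_{ij}x_ix_j.$$

The functions $P,B,V,Q$ are bounded, and changing one variable changes each of them by $O(1/v)$. Moreover, $\Delta_{ij}P=\Delta_{ij}B=0$ unless $i$ and $j$ are adjacent.

The pair $(P,B)$ takes values in the rectangle $\mathcal D=[-D,D|\Omega|^D]\times[0,1]$. For a $C^2$ function $\Xi$ on $\mathcal D$, let $\|\Xi\|_{C^2}$ be the largest absolute value of its derivatives of order at most two. There is a constant integer $K$, independent of $\Xi$, such that

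$$Q\le K\qquad\text{and}\qquad|\Delta_{ij}\Xi(P,B)|\le K\|\Xi\|_{C^2}W_{ij}.\tag{10}$$

To see this, interpolate $(P,B)$ bilinearly in $(x_i,x_j)$ and integrate the mixed derivative of $\Xi(P,B)$ over the unit square. Terms containing second derivatives of $\Xi$ carry a factor $O(v^{-2})$. Terms containing first derivatives carry a factor $O(v^{-1})$ and occur only for adjacent variables.

Let $\psi(p)=\max\{0,1+4p/\mu\}^3$. Let $\theta:[0,1]\to[0,1]$ be a $C^2$ function equal to $1$ on $[0,2\eta]$ and to $0$ on $[3\eta,1]$. Put $\Theta_0(p,\beta)=\psi(p)\theta(\beta)$. We claim that

$$\Delta_{ij}\Theta_0(P,B)(x)\ge0\qquad\text{whenever }V(x)\le\eta'.\tag{11}$$

The values of $(P,B)$ at the four points in this difference are within $O(1/v)$ of one another. There are three cases.

- If $B(x)<\eta$, then $\theta(B)=1$ at all four points. The nonconstant coefficients of $P$ are nonnegative, so $P$ is nondecreasing and supermodular. Since $\psi$ is convex and nondecreasing, $\psi(P)$ is supermodular.
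- If $\eta\le B(x)\le4\eta$, then $P(x)\le-\mu/2$ by Lemma 2. Hence $\psi(P)=0$ at all four points.
- If $B(x)>4\eta$, then $\theta(B)=0$ at all four points.

This proves (11).

Choose a rational $\delta>0$ with $\delta(1+K^2)\le1/(4C)$. Polynomials with rational coefficients are dense in $C^2(\mathcal D)$. Approximating $\Theta_0+\delta/2$ within $\delta/2$, we obtain such a polynomial $\Theta$ with

$$\Theta\ge\Theta_0\text{ on }\mathcal D,\qquad\|\Theta-\Theta_0\|_{C^2}\le\delta.$$

Take an integer $\Gamma\ge K\|\Theta\|_{C^2}/\eta'$. Let $\phi$ be the multilinear function whose values at binary points are

$$\phi=\Theta(P,B)+(K\delta+\Gamma V)Q.\tag{12}$$

The data $\Theta,K,\delta,\Gamma$ do not depend on $v$, and $P,B,V,Q$ have bounded degree. Hence $\phi$ has bounded degree and can be expanded in polynomial time. Multiplication by a constant and a fixed power of $v$ makes its coefficients integers of polynomial magnitude. Also, $\phi\ge0$ at binary points, and therefore on $H$.

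Since $V$ and $Q$ have nonnegative coefficients, $\Delta_{ij}(VQ)(x)\ge V(x)W_{ij}$. If $V(x)\le\eta'$, then (10) and (11) give $\Delta_{ij}\Theta(P,B)\ge-K\delta W_{ij}$. If $V(x)>\eta'$, then (10) gives $\Delta_{ij}\Theta(P,B)\ge-\Gamma V(x)W_{ij}$. In either case $\Delta_{ij}\phi(x)\ge0$, so $\phi$ is supermodular.

At $S(\xi)$ we have $P=B=V=0$, and $Q$ does not depend on $\xi$. Since $\Theta(0,0)\ge1$, assertion (a) follows.

If $x\subseteq T(\kappa)$, then $V(x)=0$. Also $\Theta_0(P,B)=0$, by Lemma 2 when $B\le4\eta$ and by the choice of $\theta$ otherwise. Thus $\phi(x)\le\delta+K^2\delta\le1/(4C)$.

Changing one variable changes (12) by at most $\Lambda/v$, for some constant $\Lambda$. Deleting the elements outside $T(\kappa)$ one at a time therefore gives $\phi\le L_\kappa$ at every binary point. By multilinearity this holds on $H$, and (9) follows because $L_\kappa$ is affine. □

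## 4. Approximation of smoothed nonnegative functions by sums of squares

The factors $A_l$ in Lemma 1 are arbitrary nonnegative functions, whereas Theorem 1(c) applies only to squares of low degree. Lee, Raghavendra and Steurer (2015) introduced the approach of approximating the former by the latter. We need an exponentially small error and a degree independent of the dimension. We obtain both by smoothing the function slightly and taking its square root. Below, $\partial_I=\prod_{i\in I}\partial/\partial t_i$.

**Lemma 3.** *Let $s\ge1$, $0<\varepsilon<1$ and $A:\{\pm1\}^m\to[2^{-s},1]$. For $t\in[-1,1]^m$, put $F(t)=A((1-\varepsilon)t)$ and $h(t)=\sqrt{F(t)}$. Then, for every $j\ge1$,*

$$\sum_{|I|=j}(\partial_Ih(t))^2\le\Big(\frac{16js}{\varepsilon^2}\Big)^j.$$

*Proof.* Form a random restriction $A'$ of $A$ as follows. Independently for each $i$, leave coordinate $i$ free with probability $\varepsilon$, and otherwise fix it at a random sign with mean $t_i$. By multilinearity, $\mathbb EA'(t')=A((1-\varepsilon)t+\varepsilon t')$. Comparing coefficients gives

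$$\partial_IF(t)=\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{|I|}\mathbb E\,A'[I].$$

Since $2^{-s}\le A'\le1$, we have $\|A'\|_{1+1/s}\le A'[\emptyset]^{s/(s+1)}\le2A'[\emptyset]$. Write $u_I=\partial_IF(t)/F(t)$. Then (3) and the triangle inequality yield

$$\Big(\sum_{|I|=l}u_I^2\Big)^{1/2}\le\Big(\frac{2\sqrt s}{\varepsilon}\Big)^l\qquad\text{for }l\ge1.\tag{13}$$

The binomial series for the square root gives, for $|I|=j$,

$$\partial_Ih=h\sum_{r=1}^j\binom{1/2}{r}\sum_{(I_1,\dots,I_r)}u_{I_1}\cdots u_{I_r},$$

where the inner sum runs over ordered partitions of $I$ into nonempty sets.

There are $2^{j-1}$ possible sequences of part sizes, and each sequence gives at most $j!$ partitions of $I$. By the Cauchy–Schwarz inequality and (13), the inner sums belonging to one sequence form a vector, indexed by $I$, of Euclidean length at most $\sqrt{j!}\,(2\sqrt s/\varepsilon)^j$. Since $h\le1$, $|\binom{1/2}{r}|\le1$ and $j!\le j^j$, the result follows. □

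Since the approximation of $h$ will be squared, we need to control it in $L^4$. The next proof uses the case $p=4$ of the contractivity region of Weissler (1979). Conformal maps of this region were applied to polynomial inequalities on the cube by Eskenazis and Ivanisvili (2020).

**Lemma 4.** *Let $M\ge1$, $w=e^{-1/M}$ and $G=8M^{3/2}$. For each real function $f$ on $\{\pm1\}^m$ and each integer $d\ge0$, there is a real polynomial $g$ of degree at most $d$, depending linearly on $f$, such that*

$$\|U_wf-g\|_4\le Ge^{-d/G}\|f\|_4.$$

*Proof.* For complex $\alpha,\beta$ and a uniform sign $\xi$,

$$\mathbb E|\alpha+\beta\xi|^4=|\alpha|^4+|\beta|^4+4|\alpha\beta|^2+2\operatorname{Re}\big((\bar\alpha\beta)^2\big).$$

Replacing $\beta$ by $\omega\beta$ does not increase this expression, provided that

$$|1-\omega^2|\le2(1-|\omega|^2).\tag{14}$$

Applying this in one coordinate at a time shows that $U_\omega$ is a contraction on complex $L^4$ whenever (14) holds.

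For $\omega=\tanh t$, condition (14) reads $\cos(2\operatorname{Im}t)\ge1/2$. It therefore holds for

$$\omega=\Psi(q)\equiv\tanh\big(\tfrac23\operatorname{artanh}q\big),\qquad|q|<1,$$

because $|\operatorname{Im}\operatorname{artanh}q|<\pi/4$.

Expand $U_{\Psi(q)}f=\sum_{l\ge0}q^lg_l$. Cauchy's estimate gives $\|g_l\|_4\le\|f\|_4$. Each $g_l$ is real, and it has degree at most $l$ because $\Psi(0)=0$.

The solution $q_0\in(0,1)$ of $\Psi(q_0)=w$ satisfies

$$1-q_0\ge\frac{1-q_0}{1+q_0}=\Big(\frac{1-w}{1+w}\Big)^{3/2}\ge(4M)^{-3/2}=\frac1G.$$

Take $g=\sum_{l\le d}q_0^lg_l$ and sum the geometric series for the remainder. □

**Theorem 3.** *Let $0<\rho<1$. There is a constant $K_\rho$ such that, for all positive integers $m,s$ and every $A:\{\pm1\}^m\to[0,1]$, some sum $\Sigma$ of squares of polynomials of degree at most $K_\rho s^{11/2}$ satisfies*

$$\|U_\rho A-\Sigma\|_2\le12\cdot2^{-s}.$$

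*Proof.* Replace $A$ by $\max\{A,2^{-s}\}$, at the cost of an error of at most $2^{-s}$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(1-\varepsilon/2)=\rho$, and let $h$ be as in Lemma 3.

Let $\lambda_1,\dots,\lambda_m$ be independent. Each is uniform on $[0,1]$ with probability $\varepsilon$, and equals $1$ otherwise. For $\xi\in\{\pm1\}^m$, put $h_\lambda(\xi)=h(\lambda_1\xi_1,\dots,\lambda_m\xi_m)$. Since $h^2$ is multilinear,

$$\mathbb E_\lambda h_\lambda^2=U_\rho A.\tag{15}$$

For $|I|=j$, the fundamental theorem of calculus gives

$$\sum_{J\supseteq I}h_\lambda[J]\xi^{J\setminus I}=2^{-j}\int_{\prod_{i\in I}[-\lambda_i,\lambda_i]}\partial_Ih(t)\,dt_I,$$

where $t_i=\lambda_i\xi_i$ for $i\notin I$. The square of the right side is at most the uniform average of $(\partial_Ih)^2$ over $t_I\in[-1,1]^I$.

For uniform $\xi_i$, the distribution of $\lambda_i\xi_i$ is at least $\varepsilon$ times the uniform distribution on $[-1,1]$. Averaging over $\lambda$ and $\xi$, summing over $I$, and applying Lemma 3, we get

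$$\mathbb E_\lambda\sum_J\binom{|J|}{j}h_\lambda[J]^2\le\varepsilon^{-j}\,\mathbb E_{\lambda,\xi}\sum_{|I|=j}\big(\partial_Ih(\lambda_1\xi_1,\dots,\lambda_m\xi_m)\big)^2\le\Big(\frac{16js}{\varepsilon^3}\Big)^j.\tag{16}$$

Now take $j=2s$, $M=512s^3/\varepsilon^3$ and $w=e^{-1/M}$, and put $e_\lambda=(\mathrm{Id}-U_w)^sh_\lambda$. We have $1-w^l\le l/M$ and $l^j\le j^j\big(1+\binom lj\big)$. Hence (16) gives

$$\mathbb E_\lambda\|e_\lambda\|_2^2\le\Big(\frac{2s}M\Big)^{2s}\Big[1+\Big(\frac{32s^2}{\varepsilon^3}\Big)^{2s}\Big]\le2\cdot64^{-s}.$$

As $|e_\lambda|\le2^s$ pointwise, it follows that

$$\mathbb E_\lambda\|e_\lambda\|_4^4\le2\cdot16^{-s}.\tag{17}$$

The binomial expansion shows that $h_\lambda-e_\lambda=U_wf_\lambda$ for a function with $|f_\lambda|\le2^s$. By Lemma 4, there is a polynomial $g_\lambda$ of degree

$$O\big(M^{3/2}(s+\log M)\big)=O_\rho(s^{11/2})$$

with $\|U_wf_\lambda-g_\lambda\|_4\le2^{-s}$.

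Together with (17), this bounds the $L^4$ norm of $h_\lambda-g_\lambda$, taken jointly over $(\lambda,\xi)$, by $3\cdot2^{-s}$. Since $h_\lambda\le1$, Hölder's inequality bounds the joint $L^2$ norm of $h_\lambda^2-g_\lambda^2$ by

$$3\cdot2^{-s}(2+3\cdot2^{-s})\le11\cdot2^{-s}.$$

The function $\Sigma=\mathbb E_\lambda g_\lambda^2$ has a positive semidefinite Gram matrix, so it is a finite sum of squares of the stated degree. The result follows from (15) and Jensen's inequality. □

## 5. Size of linear relaxations of the concave envelope

We return to the construction of Section 3. Writing tags in binary, we identify $\Omega^v$ with $\{\pm1\}^m$, where $m=(4+3\ell)v$.

Given a key $\kappa$, a vector $\nu=(\nu_u)_u$ and $\zeta\in\{\pm1\}^v$, define $\xi(\zeta,\nu,\kappa)\in\Omega^v$ by

$$\xi_u=\big(y_u\zeta_u,\ \nu_u,\ r_u^\kappa(y_u\zeta_u,\nu_u)\big).\tag{18}$$

All these labels belong to $T(\kappa)$. The element of $S(\xi)$ associated with equation $c$ belongs to $T(\kappa)$ exactly when $\zeta$ satisfies that equation. Thus $\tilde E$ behaves as though $S(\xi)\subseteq T(\kappa)$, although this inclusion never holds.

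For a function $f$ on $\Omega^v$, define a function of the key by

$$(Rf)(\kappa)=\mathbb E_\nu\,\tilde E\,f(\xi(\zeta,\nu,\kappa)),$$

where $\nu$ is uniform.

**Lemma 5.** *We have $R1=1$, and $R(g^2)\ge0$ whenever $\deg g\le\mu v$. Moreover, $\|Rf\|_2\le\|f\|_2$ for every $f$.*

*Proof.* For fixed $\nu$ and $\kappa$, each bit of (18) is an affine function of a single $\zeta_u$. The first two assertions therefore follow from Theorem 1(c).

For the third, consider first one cell $u$, with $y$ and the sign $a$ fixed. Let $f(\nu,r)$ have mean zero in $r$ for each of the eight values of $\nu$. We claim that

$$\mathbb E_{\sigma_u,\sigma'_u,\tau_u}\Big(\mathbb E_\nu f(\nu,r_u^\kappa(a,\nu))\Big)^2\le\tfrac14\|f\|_2^2.\tag{19}$$

Expand the square as an average over $\nu$ and $\nu'$. Each tag is uniform, so the terms with $\nu=\nu'$ contribute $\|f\|_2^2/8$.

If $\nu\ne\nu'$, the second tag is the first plus an independent increment. This increment is a fixed nonzero multiple of $(\sigma_u,\sigma'_u,\sigma_u\sigma'_u+[y]_u)$. Any nontrivial additive character of $\mathbb F^3$ has mean of absolute value at most $1/|\mathbb F|$ on it. Indeed, the mean is zero if the character ignores the third coordinate. Otherwise, averaging over $\sigma_u$ gives zero for all but one value of $\sigma'_u$.

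By Fourier expansion, such a term is at most $\|f(\nu,\cdot)\|_2\|f(\nu',\cdot)\|_2/16$. These terms together contribute at most $\|f\|_2^2/16$, which proves (19).

For general $f$, take the orthogonal decomposition $f=\sum_Ef_E$ over sets $E$ of cells. Here $f_E$ has mean zero in $r_u$ for each $u\in E$, and does not depend on $r_u$ for $u\notin E$. The function $Rf_E$ has the same two properties with respect to the $\tau_u$, so the functions $Rf_E$ are also orthogonal. It suffices to prove $\|Rf_E\|_2\le\|f_E\|_2$.

For $\alpha\in\{\pm1\}^E$, let $f_{E,\alpha}$ be $f_E$ with the signs in $E$ fixed at $\alpha$. Put

$$G_\alpha(y,\nu,r)=\tilde E\Big[\mathbf 1\{y_u\zeta_u=\alpha_u\ \forall u\in E\}\ f_{E,\alpha}\big((y_u\zeta_u)_{u\notin E},\nu,r\big)\Big].$$

Fix $\nu$, $r$ and $(y_u)_{u\in E}$. As a function of the remaining $y_u$, the function $G_\alpha$ arises from $f_{E,\alpha}$ by multiplying its coefficient at $J$ by $\tilde E[\mathbf 1\{\cdots\}\zeta^J]$. The indicator is an average of signed monomials, so these multipliers have absolute value at most $1$. Hence $\|G_\alpha\|_2\le\|f_{E,\alpha}\|_2$.

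Since $f_E$ does not depend on the tags outside $E$,

$$(Rf_E)(\kappa)=\sum_\alpha\mathbb E_\nu\,G_\alpha\big(y,\nu,(r_u^\kappa(\alpha_u,\nu_u))_{u\in E}\big).$$

Each $G_\alpha$ has mean zero in every tag in $E$. For fixed $y$, apply (19) successively in each cell of $E$. Averaging over the other $\nu_u$ does not increase the norm. We obtain

$$\|Rf_E\|_2\le2^{-|E|}\sum_\alpha\|f_{E,\alpha}\|_2\le\Big(2^{-|E|}\sum_\alpha\|f_{E,\alpha}\|_2^2\Big)^{1/2}=\|f_E\|_2.\qquad\square$$

We can now prove the main result.

**Theorem 4.** *For every $C\ge1$ there are constants $d$ and $\gamma>0$ and an infinite family of nonnegative supermodular multilinear functions, constructible in deterministic polynomial time, with the following properties. A member in $n$ variables has degree at most $d$ and integer coefficients of magnitude $n^{O(1)}$, and each of its linear $C$-relaxations has size at least*

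$$2^{\gamma n^{2/11}}.$$

*In particular, taking $C=1$, there is an absolute constant degree at which this bound applies to all exact linear representations of the concave envelope.*

*Proof.* Take $\phi$ from Theorem 2. Positive scaling does not affect the size of relaxations, so we may ignore integrality.

Suppose that $\phi$ has a linear $C$-relaxation of size $p$. Its projection contains all the points $(S(\xi),\phi_0)$, and by (9) it satisfies all the inequalities $z\le CL_\kappa(x)$. By Lemma 1,

$$Y(\xi,\kappa)\equiv\frac14+\frac{C\Lambda}v\,|S(\xi)\setminus T(\kappa)|-\phi_0=\sum_{l=0}^pA_l(\xi)B_l(\kappa)\tag{20}$$

with nonnegative factors. The left side is at most the constant $Y_0=C\Lambda(1+D)$. Discard zero terms and rescale so that $\max A_l=1$. Then $0\le B_l\le Y_0$.

Choose a constant $\rho\in(0,1)$ with

$$C\Lambda(4+3\ell+D^2)(1-\rho)\le\tfrac14.$$

We evaluate both sides of (20) under the linear functional

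$$\mathcal L(Y)=\mathbb E_\kappa\big[(RU_\rho Y(\cdot,\kappa))(\kappa)\big].$$

For the left side, fix $\kappa$. The quantity $|S(\xi)\setminus T(\kappa)|$ is a sum of one indicator for each cell and one for each equation.

A label in (18) can leave $T(\kappa)$ only if one of its bits changes. After smoothing, the indicator of cell $u$ is therefore at most $(4+3\ell)(1-\rho)$ at the points (18). It depends only on $\zeta_u$, and on such functions $\tilde E$ is an ordinary expectation.

The indicator of equation $c$ is $(1-b_cy^{J_c}a^{J_c})/2$. Smoothing, substituting (18) and applying $\tilde E$ turn it into $(1-\rho^{|J_c|})/2\le D(1-\rho)$. Since $k\le Dv$, we conclude that

$$\mathcal L(Y)\le\tfrac14+\tfrac14-\phi_0\le-\tfrac12.\tag{21}$$

For the right side, let $s=\lfloor(\mu v/K_\rho)^{2/11}\rfloor$, and let $\Sigma_l$ be given by Theorem 3 for $A_l$. By Lemma 5, $R\Sigma_l\ge0$, and

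$$\mathcal L(A_lB_l)=\mathbb E_\kappa[B_l\,R\Sigma_l]+\mathbb E_\kappa[B_l\,R(U_\rho A_l-\Sigma_l)]\ge-12Y_0\,2^{-s}.$$

Summing over $l$ and comparing with (21) gives $p+1\ge2^s/(24Y_0)$. Since $n=\Theta(v)$, the theorem follows after discarding finitely many members of the family. □

For the two relaxation schemes considered by Sherali (1997), a direct argument gives linear bounds.

**Corollary 1.** *For each function $\phi$ of Theorem 2 there are $t=\Omega(n)$ and $\bar x\in H$ with $\hat\phi(\bar x)\le1/(4C)$ such that the following hold.*

(a) *The RLT relaxation of level $t$ contains the point $(\bar x,\phi_0)$, where $\phi_0\ge1$. This remains true if the linearized squares of all polynomials of degree at most $t$ are also required to be nonnegative.*

(b) *If $\phi=\sum_i\phi^{(i)}$, where each $\phi^{(i)}$ is multilinear and involves at most $t$ variables, then the concave envelopes of the $\phi^{(i)}$ sum to at least $1$ at $\bar x$.*

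*Proof.* Fix $\kappa$ and $\nu$, and let $t=\lfloor\mu v/D\rfloor$. Define

$$\mathcal M(f)=\tilde E\,f\big(S(\xi(\zeta,\nu,\kappa))\big).$$

Each coordinate of $S(\xi(\zeta,\nu,\kappa))$ has degree at most $D$ in $\zeta$. Hence $\mathcal M(f^2)\ge0$ whenever $\deg f\le t$. A product of at most $t$ factors $x_j$ or $1-x_j$ equals its own square at binary points. Thus assigning to each monomial its value under $\mathcal M$ satisfies all the constraints in (a).

Put $\bar x_j=\mathcal M(x_j)$. Then $\bar x\in H$ and $\bar x_j=0$ for $j\notin T(\kappa)$, so (9) gives $\hat\phi(\bar x)\le1/(4C)$. Also $\mathcal M(\phi)=\phi_0$, which proves (a).

On any $t$ variables, $\mathcal M$ is the expectation under a distribution on binary points with mean $\bar x$. The concave envelope of $\phi^{(i)}$ at $\bar x$ is therefore at least $\mathcal M(\phi^{(i)})$. Summing over $i$ proves (b). □

## 6. Conclusions and remaining cases

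A closed formula for an envelope and a compact linear representation of it are different properties, even for supermodular polynomials of fixed degree. For the functions (12), the envelope and a supporting inequality are obtained at any point by one sort and $n+1$ function evaluations. Generating the inequalities (2) as needed therefore achieves what no linear system of polynomial size, written down in advance, can achieve.

The construction also explains the difference. Formula (2) uses only the fact that $\phi$ is supermodular. For our functions, this fact rests on a parity system being far from solvable, which a small linear program cannot certify.

Three questions remain. First, the least degree at which compact representations can fail is at least four by Example 1 and is finite by Theorem 4, but our proof gives no useful numerical bound for it. Second, we have not optimized the exponent $2/11$, and do not know whether it can be raised to $1$. Third, Corollary 1 covers the standard semidefinite hierarchy, but we have proved no bound for arbitrary semidefinite representations.
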